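\documentclass[12pt,oneside]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\sroiq}{\mathcal{SROIQ}}
\newcommand{\sroiqc}{\mathcal{SROIQ}(\mathcal{C})}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\sqs}{\sqsubseteq^{*}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Self}{\mathit{Self}}
\newcommand{\Dis}{\mathit{Dis}}
\newcommand{\Irr}{\mathit{Irr}}
\newcommand{\Fxnl}{\mathit{Fxnl}}
\newcommand{\Nb}{\mathit{Nb}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\some}[1]{\langle #1\rangle}
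\newcommand{\as}{{:=}}

\title{Undecidability of SROIQ with Allen or RCC8 Constraint Networks,
and a Decidable Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}

Constraint networks let an ontology compare the temporal or spatial values of
its objects. A 2015 report of Bhardwaj adds such networks to the description
logic $\sroiq$. Its main theorem says that the resulting logic $\sroiqc$ has a
sound, complete and terminating tableau algorithm for every
$\omega$-admissible constraint system $\C$.

We cannot give a simpler proof of that theorem, because it is false.
Satisfiability in $\sroiqc$ is undecidable whenever $\C$ has an equality
relation with infinitely many classes. This covers the Allen and RCC8 systems,
for which the logic was designed. The proof is short, and uses one nominal and
one functional abstract role with its inverse. For the Allen system we give a
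second proof, which uses a non-functional concrete role in place of inverses
and abstract counting.

We also prove a corrected theorem, by a short reduction to plain $\sroiq$. Let
$\C$ be $\omega$-admissible, and suppose that it has the identity among its
relations or admits every satisfiable complete network as a model. Then
satisfiability is decidable for the knowledge bases that we call tame. They
include all those without nominals, and all those with functional concrete
roles that avoid either inverse roles or counting on abstract roles.

\bigskip\noindent
{\bf Keywords:} {\em SROIQ, Constraint Networks, Description Logic,
Undecidability, Nominals}

\tableofcontents

\chapter{Introduction}

A description logic is useful for automated reasoning as long as its
constructors, taken together, leave satisfiability decidable. The logic
$\sroiq$ combines nominals, inverse roles and counting, and is still decidable
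\cite{sroiq}. It has no means of comparing values attached to two objects,
such as the time of a talk and the time of the session containing it.

Constraint networks supply such comparisons. Bhardwaj \cite{source} adds them
to $\sroiq$ and proposes a tableau algorithm for the resulting logic $\sroiqc$.
The algorithm is claimed, with proof sketches, to decide knowledge base (KB)
satisfiability whenever the constraint system $\C$ is $\omega$-admissible. We
show that no algorithm does this. We isolate two causes of the failure, and
prove decidability when both are excluded, under a mild condition on $\C$.

\section{Related Work}

Lutz and Mili\v{c}i\'c \cite{LM} introduced $\omega$-admissibility, established
it for the Allen and RCC8 systems, and proved that it makes $\alc(\C)$ with
general T-Boxes decidable. Borgwardt, De Bortoli and Koopmann \cite{BDK}
replaced their tableau by type elimination. Two later results are closest to
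our decidability theorem. Baader, Borgwardt, De Bortoli and Koopmann
\cite{BBDK} treat nominals and counting without inverse roles. Demri and Gu
\cite{DG} use automata to treat nominals with functional roles, and inverse
roles without nominals.

These last three papers have single-valued concrete features. They allow more
general comparisons than $\sroiqc$ does and prove optimal complexity bounds, so
our theorem does not subsume them. We take from \cite{LM} the gluing of finite
networks along a tree, and from \cite{BBDK} the device of including the values
of all named individuals in every local network. Integer values, which are not
$\omega$-admissible, are studied in \cite{Labai}.

Nominals, inverses and counting together can force unnamed elements to behave
like nominals. This is the reason for the $NN$-rule of Horrocks and Sattler
\cite{shoiq}. The same combination makes query answering undecidable once
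paths of unbounded length can be described \cite{ORS,Rudolph}. Key constraints,
by which a value identifies an object, are another known source of
undecidability \cite{keys}. Our first counterexample draws on both ideas: it
carries values along unbounded paths in order to enforce a key. Our second
resembles the undecidable interaction of functional and inclusion dependencies
\cite{CV}. We know of no earlier refutation of the theorem of \cite{source}.

\section{Contribution of the Work}

\begin{itemize}
\item We refute the main theorem of \cite{source}. Satisfiability in $\sroiqc$
is undecidable if $\C$ has an equality relation with infinitely many classes,
and for the Allen system it is undecidable for a second reason as well
(Theorem~\ref{thm:undec}).
\item We prove decidability for \emph{tame} KBs over $\omega$-admissible systems
that are \emph{standard}, a condition on the identity of values
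(Theorem~\ref{thm:dec}). Tameness places two conditions on KBs with nominals,
and the two counterexamples show that neither can be dropped.
\item For standard $\omega$-admissible systems, we show that unsatisfiability
of arbitrary KBs is still semi-decidable (Proposition~\ref{prop:re}).
\end{itemize}

The decidability proof consists of one translation, one unravelling and one
gluing argument. It needs no new completion rules, blocking conditions or
automata. Its only external ingredient is the decidability of $\sroiq$ without
constraint networks.

\section{Organization of the Report}

Chapter~\ref{ch:logic} defines the logic and gives the decision procedure for
tame KBs, whose correctness is proved in the Appendix.
Chapter~\ref{ch:undec} contains the refutation, which can be read directly after
Section~\ref{sec:sem}.

\chapter{SROIQ with Constraint Networks}\label{ch:logic}

\section{Constraint Systems}

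Let $\Rel$ be a finite set of binary relation symbols. A \textbf{network} $N$ is
a set of constraints $(v\,r\,v')$ with $r\in\Rel$, and $V_N$ is its set of
variables. Networks may be infinite, as the compactness condition below
requires. A network is \textbf{complete} if it has exactly one constraint for
each ordered pair of its variables.

A \textbf{constraint system} $\C=\langle\Rel,\MM\rangle$ fixes a non-empty set
$\MM$ of non-empty complete networks, whose variables we call \textbf{values}.
A \textbf{solution} of $N$ is a map $V_N\to V_M$, for some $M\in\MM$, that
preserves all constraints. If one exists, $N$ is \textbf{satisfiable}. The
system is \textbf{$\omega$-admissible} if it has three properties.
\begin{enumerate}
\item Satisfiability of finite networks is decidable.
\item \emph{Patchwork.} If two finite satisfiable networks restrict to the same
complete network on their common variables, then their union is satisfiable.
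\item \emph{Compactness.} A countable network is satisfiable if its restriction
to each finite set of variables is.
\end{enumerate}
In the Allen system, values stand for closed intervals of positive length, and
$\Rel$ consists of the thirteen possible relative positions of two intervals.
In RCC8, values stand for regions of the plane. Both systems are
$\omega$-admissible \cite{LM}.

We say that $\C$ has an \textbf{infinite equality} if some $\eq\in\Rel$ is an
equivalence relation in every $M\in\MM$, and has infinitely many classes in at
least one. The Allen and RCC8 systems have this property.

The logic can count values, so an algorithm must know when two values can be
distinct. We call $\C$ \textbf{standard} if one of the following holds.
\begin{itemize}
\item[(S1)] Some relation of $\Rel$ is the identity in every $M\in\MM$.
\item[(S2)] Up to renaming, $\MM$ contains every countable satisfiable complete
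network.
\end{itemize}
The Allen and RCC8 systems satisfy (S1) if the values are the intervals or
regions themselves. They satisfy (S2) if $\MM$ consists of all complete networks
that the domain allows, as described in \cite{source}.

\section{The Logic $\sroiqc$}

\subsection{Syntax}

We use the syntax of $\sroiq$ \cite{sroiq}. Concepts are built from concept
names and nominals $\{a\}$ by Boolean operations, $\exists R.C$, $\forall R.C$,
${\geq}nS.C$, ${\leq}nS.C$ and $\exists S.\Self$. Roles are role names, their
inverses, and the universal role. A KB has three parts.
\begin{itemize}
\item The T-Box contains inclusions $C\sq D$.
\item The A-Box contains assertions $C(a)$, $R(a,b)$, $\neg R(a,b)$ and
$a\neq b$.
\item The R-Box contains a regular set of role inclusions $R_1\cdots R_n\sq R$,
and assertions of reflexivity, symmetry, transitivity, irreflexivity $\Irr(S)$,
disjointness $\Dis(S,S')$ and functionality $\Fxnl(S)$.
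\end{itemize}
The letter $S$ always denotes a \emph{simple} role. We use three facts about
simple roles: they are closed under the inverse operation $\Inv$; they do not
include the universal role; and a role inclusion with a simple right side has a
single simple role on its left. We write $\sqs$ for the reflexive transitive
closure of the inclusions $R\sq R'$ and their inverses $\Inv(R)\sq\Inv(R')$.
Adding $T\sq R$ for a new role name $T$ preserves regularity and simplicity,
and $T$ is simple.

The logic $\sroiqc$ of \cite{source} adds concrete roles $g$ and constraint
individuals $i$. A \textbf{path} has the form $g$ or $Sg$. The new concepts are
\[
\leq_c n\,g,\qquad \geq_c n\,g,\qquad \exists_cU_1,U_2.r,\qquad
\forall_cU_1,U_2.r .
\]
Here $U_1,U_2$ are paths, possibly ending in different concrete roles. At most
one of them contains an abstract role, and one of them may be replaced by
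$\{i\}$. The R-Box may also contain $g\sq g'$ and $\Fxnl(g)$. The A-Box may also
contain $g(a,i)$ and $(i\,r\,i')$.

\subsection{Semantics}\label{sec:sem}

An interpretation $\I$ consists of a $\sroiq$ interpretation with domain
$\Delta^\I$, a network $M\in\MM$, relations $g^\I\subseteq\Delta^\I\times V_M$,
and pairwise distinct values $i^\I\in V_M$. The $g$-values of an element $d$
are the $v$ with $(d,v)\in g^\I$. Its $Sg$-values are the $g$-values of its
$S$-successors, and its only $\{i\}$-value is $i^\I$.

The concepts $\leq_c n\,g$ and $\geq_c n\,g$ count $g$-values. An element
satisfies $\exists_cU_1,U_2.r$ if $(v_1\,r\,v_2)\in M$ for some $U_1$-value $v_1$
and some $U_2$-value $v_2$ of it. It satisfies $\forall_cU_1,U_2.r$ if this holds
for all such $v_1,v_2$. Axioms and assertions have their evident meaning, and a
KB is satisfiable if it has a model.

\subsection{Knowledge Base Transformation}

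Let $B,B'$ denote Boolean combinations of concept names, including $\top$. The
following routine steps preserve satisfiability and unsatisfiability.
\begin{enumerate}
\item Express symmetry and transitivity by role inclusions, and functionality by
$\top\sq{\leq}1S.\top$ or $\top\sq{\leq_c}1\,g$. Express reflexivity of $R$ by
$\top\sq\exists S.\Self$ and $S\sq R$, with $S$ new.
\item Replace $\forall_cU_1,U_2.r$ by the conjunction of
$\neg\exists_cU_1,U_2.r'$ over $r'\neq r$. Replace $\exists_cSg,\{i\}.r$ by
$\exists S.(\exists_cg,\{i\}.r)$, and likewise its mirror image.
\item Pass to negation normal form and introduce names for subconcepts, until
concept assertions use only concept names and each T-Box axiom is $B\sq E$,
where every filler in $E$ has the form $B'$ and $E$ is either some $B'$ or a
single, possibly negated, nominal or restriction. Axioms already of this shape
are left alone.
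\item Replace $B\sq{\geq}nS.B'$ by $B\sq\exists S_j.B'$ for $1\leq j\leq n$, with
new, pairwise disjoint roles $S_j\sq S$. For non-simple $R$, replace
$B\sq\exists R.B'$ by $B\sq\exists S.B'$ with a new $S\sq R$.
\end{enumerate}
Inclusions into the universal role are omitted. In step 4, a model is extended
by letting $S_j$ lead from each element of $B$ to its $j$th witness. We may also
assume that the KB has an individual name.

In the resulting \textbf{normal form}, the right side $E$ of a T-Box axiom
$B\sq E$ is of one of four kinds.
\begin{itemize}
\item $B'$, $\{a\}$, $\neg\{a\}$, $\forall R.B'$, $\neg\exists S.\Self$ or
${\leq}nS.B'$.
\item A \textbf{local concept}: $\leq_cn\,g$, $\geq_cn\,g$, or a possibly negated
$\exists_cU_1,U_2.r$ that contains no abstract role.
\item $\exists S.B'$, $\exists S.\Self$, or an \textbf{edge concept}
$\exists_cg,Sg'.r$ or $\exists_cSg',g.r$. We then call the axiom a
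\textbf{demand} with role $S$.
\item The negation of an edge concept.
\end{itemize}
The \textbf{abstract part} $\K^a$ of $\K$ consists of the axioms and assertions
that mention no concrete role and no constraint individual. It is a $\sroiq$ KB.

\section{A Decision Procedure for Tame Knowledge Bases}

\subsection{Preliminaries}

\paragraph{Tameness.}
A KB $\K$ in normal form is \textbf{tame} if it has no nominal, or if both of the
following hold. (Individual names in the A-Box do not count as nominals.)
\begin{itemize}
\item[(T1)] If $S$ is the role of a demand and $\K$ has an axiom
$B\sq{\leq}nS'.B'$, then $\Inv(S)\sqs S'$ fails.
\item[(T2)] If the path $Sg'$ occurs in a demand, then $\K$ has an axiom
$\top\sq{\leq_c}n\,g'$.
\end{itemize}
An arbitrary KB is tame if its normal form is. In particular, a KB is tame in
each of these cases:
\begin{itemize}
\item it has no nominals;
\item its concrete roles are declared functional, and it has no number
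restrictions or functionality assertions on abstract roles;
\item its concrete roles are declared functional, and it has no inverse roles or
symmetry assertions.
\end{itemize}
In the last case, (T1) holds because $\sqs$ never relates an inverse to a role
name.

\paragraph{Diagrams.}
Let $V$ be finite and $M\in\MM$. The \textbf{diagram} of a map $V\to V_M$ records,
for each ordered pair of variables, which relation holds between their images
and whether the images coincide. We say that the map \emph{realizes} this
diagram.

\paragraph{Types and links.}
Let $\K$ be tame and in normal form. Let $s\geq2$ bound the number of its axioms
and assertions, the number of its individual names, and every number that
occurs in it. Put $k=4s^2$. Take $k$-tuples of variables $\bar v$ and $\bar w$,
and a $k$-tuple $\bar a$ for each individual name $a$. Let $G$ consist of the
variables of all the $\bar a$ and the constraint individuals of $\K$.

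A \textbf{type} $t$ is a diagram on $\bar v\cup G$ in which each $v_j$ is marked
with a set of concrete roles of $\K$, closed upwards under the inclusions
$g\sq g'$. It describes an element whose $g$-values are the values of the
variables marked $g$. Hence it determines whether a constraint individual is a
$g$-value, and whether a local concept $E$ holds. We write $t\models E$ if $E$
holds.

A \textbf{link} $\ell$ describes a pair of elements. It is a diagram on
$\bar v\cup\bar w\cup G$ with such marks on $\bar v$ and $\bar w$, together with a
set $\Sigma_\ell$ of simple roles of $\K$, inverses included. Its restriction to
$\bar v\cup G$ is a type $\tp(\ell)$. Its converse $\ell^-$ is obtained by
exchanging $\bar v$ with $\bar w$ and inverting the roles. We write
$\ell\models\exists_cg,Sg'.r$ if $S\in\Sigma_\ell$ and $\ell$ has a constraint
$(v_j\,r\,w_{j'})$ with $v_j$ marked $g$ and $w_{j'}$ marked $g'$. For
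$\exists_cSg',g.r$ we require $(w_{j'}\,r\,v_j)$ instead.

\subsection{The Translation}

Call a diagram $\gamma$ on $G$ \textbf{initial} if it keeps the constraint
individuals distinct and contains all assertions $(i\,r\,i')$ of $\K$. Given such
a $\gamma$, let $t,t'$ range over the types and $\ell,m$ over the links that
extend $\gamma$. Take new concept names $D_t$ and new role names $T_\ell$. The
$\sroiq$ KB $\K_\gamma$ consists of $\K^a$ and the following axioms, in which an
empty disjunction means $\bot$.

\begin{itemize}
\item[(A1)] The $D_t$ cover $\top$ and are pairwise disjoint. For each $\ell$,
\[
\exists T_\ell.\top\sq D_{\tp(\ell)},\qquad
\exists\Inv(T_\ell).\top\sq D_{\tp(\ell^-)}.
\]
\item[(A2)] $T_\ell\sq S$ for $S\in\Sigma_\ell$, and $\Dis(T_\ell,S)$ for every
other simple role $S$ of $\K$. Further, $\Dis(T_\ell,T_m)$ for $m\neq\ell$, and
$\Dis(T_\ell,\Inv(T_m))$ for $m\neq\ell^-$. Finally, $\Irr(T_\ell)$ unless $\ell$
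says $\bar v=\bar w$.
\item[(A3)] For each axiom $B\sq E$ with $E$ local,
$B\sq\bigsqcup_{t\models E}D_t$.
\item[(A4)] For each demand $B\sq\exists S.X$, where $X$ is $B'$ or $\Self$, and
for each demand $B\sq E$ with an edge concept $E$, respectively,
\[
B\sq\bigsqcup_{\ell:\,S\in\Sigma_\ell}\exists T_\ell.X,\qquad
B\sq\bigsqcup_{\ell\models E}\exists T_\ell.\top .
\]
\item[(A5)] For each axiom $B\sq\neg E$ with an edge concept $E$, and each
$\ell\models E$,
\[
B\sq\forall T_\ell.\bot\sqcap\forall\Inv(T_{\ell^-}).\bot .
\]
\item[(A6)] For each individual name $a$, $\{a\}\sq\bigsqcup_tD_t$, taken over
the types that say $\bar v=\bar a$ and make $i$ a $g$-value for every assertion
$g(a,i)$. For each assertion $S(a,b)$ with $S$ simple,
$\{a\}\sq\bigsqcup_{\ell:\,S\in\Sigma_\ell}\exists T_\ell.\{b\}$.
\end{itemize}

\subsection{The Algorithm}

Satisfiability of $\sroiq$ KBs is decided by the tableau algorithm of Horrocks,
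Kutz and Sattler \cite{sroiq}. Our procedure puts $\K$ in normal form and runs
that algorithm on $\K_\gamma$ for each initial $\gamma$. It answers
``satisfiable'' exactly when one of these runs does.

\begin{theorem}\label{thm:dec}
Let $\C$ be standard and $\omega$-admissible. On tame $\sroiqc$ KBs, this
procedure is a terminating, sound and complete test for satisfiability.
\end{theorem}

The proof is in Appendix~\ref{app}.

\chapter{Undecidability of the Full Logic}\label{ch:undec}

Throughout this chapter, up to Proposition~\ref{prop:re}, $\C$ has an infinite
equality $\eq$. Values can be copied from one element to another, so they can
serve as the contents of counters. All that is missing is a successor relation
on values on which all elements agree. We show that such a relation suffices,
and then enforce one in two ways.

\section{Counter Bases}

We call five concrete roles $z,p,q,f_1,f_2$ \emph{features}. For each feature $f$
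we include the axioms $\Fxnl(f)$ and $\top\sq\exists_cf,f.\eq$. Every element $d$
then has exactly one $f$-value, and $f(d)$ denotes its $\eq$-class. We write
$f\approx f'$ for $\exists_cf,f'.\eq$, which says $f(d)=f'(d)$. For features
$g_j,g_j'$ we abbreviate
\[
\some{g_1\as g_1',\dots,g_n\as g_n'}C\ =\
\exists R.C\sqcap\forall_cRg_1,g_1'.\eq\sqcap\dots\sqcap\forall_cRg_n,g_n'.\eq ,
\]
with a new role name $R$ for each occurrence. If $d$ satisfies this concept,
then some $e\in C$ has $g_j(e)=g_j'(d)$ for all $j$. We use the abbreviation only
as a conjunct on the right of axioms. To satisfy it, it is therefore enough to
choose such an $e$ for each $d$ that needs one, and to let $R$ be the set of
chosen pairs.

We also include, for a concept name $N$ and an individual name $o$, the axiom
\begin{equation}\label{ax:zero}
\top\sq\some{p\as z}(\{o\}\sqcap N).
\end{equation}
It puts $o$ in $N$ and makes $z(d)=p(o)$ for all $d$. A KB containing the axioms
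so far is a \textbf{counter base} if it has two properties.
\begin{itemize}
\item[(C1)] Every model has $\eq$-classes $u_0=p(o),u_1,u_2,\dots$ such that, for
all $n\geq0$, we have $u_{n+1}\neq u_0$ and
\[
p(e)=u_n\iff q(e)=u_{n+1}\qquad\text{for every }e\in N .
\]
\item[(C2)] Some model has domain $\mathbb N^3$, with $o=(0,0,0)$ and
$N=\{(n,0,0)\mid n\in\mathbb N\}$, in which the $z,p,q,f_1,f_2$-values of
$(n,m_1,m_2)$ are $v_0,v_n,v_{n+1},v_{m_1},v_{m_2}$. Here $v_0,v_1,\dots$ are
values from distinct $\eq$-classes.
\end{itemize}
Note that the structure described in (C2) can satisfy all the axioms so far.

A \emph{two-counter machine} is a finite list of instructions, numbered from
$0$, of three kinds: increment a counter and go to $j'$; go to $j'$ if a counter
is zero, and otherwise decrement it and go to $j''$; halt. It is undecidable
whether such a machine halts when started at instruction $0$ with both counters
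zero \cite{Minsky}.

\begin{lemma}\label{lem:machine}
Given a counter base and a two-counter machine, one can compute an extension of
the base that is satisfiable if and only if the machine does not halt.
\end{lemma}

\begin{proof}
Take a new concept name $L_j$ for each instruction $j$, and add
$\top\sq\some{f_1\as z,f_2\as z}L_0$. If $j$ halts, add $L_j\sq\bot$. Otherwise let
$c\in\{f_1,f_2\}$ stand for the counter on which $j$ acts, and $c'$ for the other
one. Add the first axiom below if $j$ is an increment, and the other two if it
is a test.
\begin{align*}
L_j&\sq\some{p\as c,\ q\as q}N\sqcap\some{c\as q,\ c'\as c'}L_{j'}\\
L_j\sqcap(c\approx z)&\sq\some{c\as c,\ c'\as c'}L_{j'}\\
L_j\sqcap\neg(c\approx z)&\sq\some{p\as p,\ q\as c}N\sqcap
\some{c\as p,\ c'\as c'}L_{j''}
\end{align*}

Consider a model, with classes $u_n$ as in (C1). We claim that for each
configuration $(j,m_1,m_2)$ of the run, some $d\in L_j$ has $f_1(d)=u_{m_1}$ and
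$f_2(d)=u_{m_2}$. This holds for the first configuration. Suppose it holds for
one, with $c(d)=u_n$. For an increment, the first conjunct and (C1) give
$q(d)=u_{n+1}$. For a test, $d$ satisfies $c\approx z$ exactly when $n=0$, and if
$n>0$ the first conjunct and (C1) give $p(d)=u_{n-1}$. In each case the last
conjunct supplies an element for the next configuration. Since $L_j$ is empty
for halting $j$, the machine does not halt.

Conversely, suppose it does not halt, and take the model of (C2). For each
configuration $(j,m_1,m_2)$ of the run, let $m$ be the content of the counter on
which $j$ acts. Put $(n,m_1,m_2)$ in $L_j$, where $n=m$ for an increment and
$n=\max(m-1,0)$ for a test. The element $(n,0,0)$ serves for the conjuncts that
mention $N$, and the element for the next configuration serves for the others.
The element for the first configuration serves for the starting axiom.
\end{proof}

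\section{A Functional Role and Its Inverse}

A functional role $S$ gives a chain $h_0,h_1,\dots$ starting at $o$. To compare an
arbitrary $e\in N$ with this chain, we let $e$ start a sequence of elements of a
concept $W$. They carry the pair $(p(e),q(e))$ in $(f_1,f_2)$, while their own
pairs $(p,q)$ run through those of the chain. Let $\B_1$ consist of the feature
axioms, \eqref{ax:zero}, $\Fxnl(S)$ and
\begin{align}
N&\sq\exists S.N\sqcap\forall_cSp,q.\eq\sqcap\neg(q\approx z)\label{ax:next}\\
N\sqcap(p\approx z)&\sq\{o\}\label{ax:first}\\
N&\sq\{o\}\sqcup\exists S^-.N\label{ax:prev}\\
N&\sq\some{f_1\as p,\ f_2\as q,\ p\as z}W\label{ax:start}\\
W&\sq\some{p\as p,\ q\as q}N\sqcap\some{f_1\as f_1,\ f_2\as f_2,\ p\as q}W
\label{ax:walk}\\
W\sqcap(f_2\approx q)&\sq(f_1\approx p).\label{ax:check}
\end{align}

\begin{lemma}\label{lem:one}
$\B_1$ is a counter base.
\end{lemma}

\begin{proof}
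For (C2), let $S$ lead from $(n,0,0)$ to $(n+1,0,0)$, and let $W$ be the set of
all triples $(n,m,m+1)$. In \eqref{ax:start}, the element $(m,0,0)$ uses
$(0,m,m+1)$. In \eqref{ax:walk}, the element $(n,m,m+1)$ uses $(n,0,0)$ and
$(n+1,m,m+1)$. The other axioms are immediate.

For (C1), let $h_0=o$, let $h_{n+1}\in N$ be the unique $S$-successor of $h_n$,
and put $u_n=p(h_n)$. By \eqref{ax:next}, $q(h_n)=u_{n+1}\neq u_0$. It suffices to
prove, for all $n$,
\begin{itemize}
\item[$(P_n)$] the only $e\in N$ with $p(e)=u_n$ is $h_n$;
\item[$(Q_n)$] the only $e\in N$ with $q(e)=u_{n+1}$ is $h_n$.
\end{itemize}
Axiom \eqref{ax:first} gives $(P_0)$. Two implications complete the induction.

\emph{$(P_0),\dots,(P_n)$ imply $(Q_n)$.} Let $e\in N$ have $q(e)=u_{n+1}$. By
\eqref{ax:start} and \eqref{ax:walk} there are $w_0,w_1,\dots\in W$ with
\[
f_1(w_j)=p(e),\qquad f_2(w_j)=u_{n+1},\qquad p(w_0)=u_0,\qquad p(w_{j+1})=q(w_j).
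\]
Suppose $j\leq n$ and $p(w_j)=u_j$. By \eqref{ax:walk}, $w_j$ agrees on $p$ and $q$
with an element of $N$, which is $h_j$ by $(P_j)$. So
$p(w_{j+1})=q(w_j)=u_{j+1}$. It follows that $p(w_n)=u_n$ and
$q(w_n)=u_{n+1}=f_2(w_n)$. Now \eqref{ax:check} at $w_n$ gives $p(e)=u_n$, and
$(P_n)$ gives $e=h_n$.

\emph{$(Q_n)$ implies $(P_{n+1})$.} Let $e\in N$ have $p(e)=u_{n+1}$. Then
$e\neq o$, so by \eqref{ax:prev} it has an $S$-predecessor $e'\in N$. By
\eqref{ax:next}, $q(e')=u_{n+1}$. Hence $e'=h_n$, and $e=h_{n+1}$ because $S$ is
functional.
\end{proof}

\section{A Non-functional Concrete Role}

In the Allen system we can instead store all counter values at $o$. We identify
an $\eq$-class with its interval. An interval \emph{meets} another if it ends
where the other begins. It \emph{starts} another if it has the same beginning
and is shorter, and \emph{finishes} another if it has the same end and is
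shorter. Take a role name $P$ and a further concrete role $g$. Let $\B_2$ consist
of the feature axioms, \eqref{ax:zero} and
\begin{align}
N&\sq\exists_cp,q.\mathit{meets}\sqcap\some{p\as q}N\label{ax:meet}\\
N&\sq\forall P.\{o\}\sqcap\exists_cPg,p.\eq\label{ax:store}\\
\top&\sq\neg\exists_cg,g.\mathit{starts}\sqcap\neg\exists_cg,g.\mathit{finishes}.
\label{ax:sparse}
\end{align}

\begin{lemma}\label{lem:two}
Over the Allen system, $\B_2$ is a counter base.
\end{lemma}

\begin{proof}
For (C2), take $v_n=[n,n+1]$. Let $P$ lead from every element to $o$, let the
$g$-values of $o$ be all the $v_n$, and give no other element a $g$-value.

For (C1), let $X=\{p(e)\mid e\in N\}$. By \eqref{ax:store}, each interval of $X$ is
a $g$-value of $o$. So by \eqref{ax:sparse}, two intervals of $X$ are equal if
they have the same beginning or the same end. By \eqref{ax:meet}, for each
$e\in N$ the interval $p(e)$ meets $q(e)$, and $q(e)\in X$. Hence there are
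$u_0=p(o),u_1,\dots$ in $X$, each meeting the next. These move to the right, so
$u_{n+1}\neq u_0$. For $e\in N$, each of $p(e)=u_n$ and $q(e)=u_{n+1}$ holds exactly
when $p(e)$ meets $q(e)$ at the point where $u_n$ meets $u_{n+1}$.
\end{proof}

\section{Consequences}

Lemmas \ref{lem:machine}, \ref{lem:one} and \ref{lem:two} prove the following.

\begin{theorem}\label{thm:undec}
\begin{enumerate}
\item If $\C$ has an infinite equality, then satisfiability of $\sroiqc$ KBs is
undecidable. Beyond $\alc$ and comparisons by $\eq$, it suffices to have five
functional concrete roles, one nominal, and one functional abstract role with
its inverse.
\item Over the Allen system, satisfiability is also undecidable for KBs with one
nominal, one non-functional concrete role, no inverse roles, and no number
restrictions or functionality assertions on abstract roles.
\end{enumerate}
In particular, $\omega$-admissibility of $\C$ does not imply that $\sroiqc$ has a
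sound, complete and terminating satisfiability algorithm.
\end{theorem}

The KBs built on $\B_1$ satisfy (T2), and those built on $\B_2$ satisfy (T1). So
neither condition can be dropped from Theorem~\ref{thm:dec}.

\paragraph{The earlier termination argument.}
Each counter base points to an unjustified step in the termination sketch of
\cite{source}. In its analysis of the third blocking check, that sketch assumes
that the external concrete nodes $\mathit{fixedCNodes}$ belong only to the
original nominals, and not to those made by the $NN$-rule. In $\B_1$, however,
the elements of $W$ compare values with every $h_n$, and each $h_n$ acts as a
nominal. The sketch also bounds the number of concrete successors of an
abstract node, although merging moves concrete successors onto nominals. In
every model of $\B_2$, the element $o$ has infinitely many $g$-values.

\paragraph{Grounded circumscription.}
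When no predicate is minimized, every model is grounded and minimal. So if $\C$
has an infinite equality, the extension of $\sroiqc$ by grounded
circumscription in \cite{source} is undecidable too. This does not affect
grounded circumscription over plain $\sroiq$.

\paragraph{What remains for arbitrary KBs.}
A sound and complete refutation procedure exists if termination is given up.

\begin{proposition}\label{prop:re}
If $\C$ is standard and $\omega$-admissible, then unsatisfiability of $\sroiqc$
KBs is semi-decidable.
\end{proposition}

\begin{proof}
Write $\K$ as a first-order sentence with one sort for elements and one for
values. For each $n$, add a sentence saying that every $n$-tuple of values has
one of the diagrams on $n$ variables. These sentences are computable
(Section~\ref{sec:term}), and every model of $\K$ satisfies them. Conversely, in a
countable model of this theory the values form a complete network, which has a
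solution by compactness. Under (S1) the solution is an embedding, and under (S2)
the network itself belongs to $\MM$. Either way we obtain a model of $\K$. So $\K$
is unsatisfiable exactly when the theory is inconsistent, and this is
semi-decidable by the completeness theorem.
\end{proof}

\section{Conclusion and Future Work}

Adding Allen or RCC8 constraints to all of $\sroiq$ destroys decidability. For
standard $\omega$-admissible systems, tameness restores it, and the existing
tableau algorithm for $\sroiq$ can then be used unchanged. Our translation is
large, and we have not determined the complexity of the tame fragment. We also
leave open whether (T2) is needed for RCC8.

\appendix
\chapter{Analysis of the Decision Procedure}\label{app}

We prove Theorem~\ref{thm:dec}. Throughout, $\C$ is standard and
$\omega$-admissible, and $\K$ is tame and in normal form.

\section{Termination}\label{sec:term}

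Under (S1), the diagrams on a finite set $V$ are the satisfiable complete
networks on $V$. Under (S2), a diagram is a partition of $V$ together with a
satisfiable complete network on its blocks. In both cases there are finitely
many, and they can be listed. So there are finitely many $\K_\gamma$, and they
can be computed. Each is a $\sroiq$ KB, because the only new role inclusions
have a new role name on the left and an old role on the right. Hence each run
of the tableau algorithm terminates.

\section{Soundness}

We show that if some $\K_\gamma$ has a model, then so does $\K$. We unravel the
model into a forest, and then glue diagrams along the forest.

\subsection*{Unravelling}

Let $\I$ be a model of $\K^a$. A demand $B\sq E$ \emph{applies} to the elements of
$B^\I$. Suppose that for each demand, with role $S$, and each $d$ to which it
applies, we have chosen a \emph{witness} $e$ with $(d,e)\in S^\I$. We require that
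$e$ satisfies $B'$ if $E=\exists S.B'$, and that $e=d$ if $E=\exists S.\Self$.

Call the elements $a^\I$ \emph{named}. We build a forest and a map $\pi$ from its
nodes to $\Delta^\I$. There is one root for each named element, and $\pi$ maps it
to that element. If a demand $\delta$ applies to $\pi x$ with witness $e$, the node
$x[\delta]$ is given by the first case that holds:
\begin{enumerate}
\item $x$ itself, if $\pi x=e$;
\item the parent of $x$, if there is one and it is mapped to $e$;
\item the root mapped to $e$, if $e$ is named and either $x$ is a root or $\K$ has
a nominal;
\item a child of $x$ mapped to $e$, which we create unless $x$ already has one.
\end{enumerate}

Let $\Nb(x)$ consist of $x$, its parent and its children, together with all roots
if $x$ is a root or $\K$ has a nominal. Then:
\begin{itemize}
\item[(N1)] $x[\delta]\in\Nb(x)$ and $|\Nb(x)|\leq2s+2$.
\item[(N2)] If $\K$ has no nominal, then $y\in\Nb(x)$ implies $x\in\Nb(y)$. If $\K$
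has a nominal, then only roots are mapped to named elements.
\item[(N3)] $\pi$ is injective on $\Nb(x)$.
\end{itemize}
The first two are immediate. For (N3), the order of the cases gives distinct
images to $x$, its parent and its children. When $x$ is a root or $\K$ has a
nominal, case 3 ensures that the non-roots in $\Nb(x)$ have unnamed images.

We turn the forest into an interpretation $\J$. Let $a^\J$ be the root mapped to
$a^\I$. Interpret each concept name and each \emph{non-simple} role as the full
preimage under $\pi$ of its extension in $\I$. The \emph{basic pairs} are the pairs
$(x,x[\delta])$, labelled with the role of $\delta$, and the pairs $(a^\J,b^\J)$,
labelled $S$, for the assertions $S(a,b)$ with $S$ simple. For simple $S'$, put
$(x,y)$ in $S'^\J$ if $(x,y)$ is a basic pair with a label $S\sqs S'$, or $(y,x)$ is
a basic pair with a label $S$ such that $\Inv(S)\sqs S'$.

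\begin{lemma}\label{lem:unravel}
The map $\pi$ preserves all roles, and $\J$ is a model of $\K^a$.
\end{lemma}

\begin{proof}
A basic pair labelled $S$ is mapped into $S^\I$, so $\pi$ preserves simple roles.
It preserves the others by definition. Therefore a violation in $\J$ of $\Dis$,
$\Irr$ or $\neg R(a,b)$, or of an axiom with right side $B'$, $\neg\{a\}$,
$\forall R.B'$ or $\neg\exists S.\Self$, would map to a violation in $\I$. The
remaining assertions and the demands of $\K^a$ hold by construction. The axioms
$B\sq\{a\}$ hold by (N2).

Role inclusions with a simple right side hold by construction. Consider
$R_1\cdots R_n\sq R$ with $R$ non-simple. An $R_1\cdots R_n$-path from $x$ to $y$
maps to such a path in $\I$. So $(\pi x,\pi y)\in R^\I$, which means
$(x,y)\in R^\J$.

Finally, consider $B\sq{\leq}nS'.B'$. By (N3) it is enough to show that
$(x,y)\in S'^\J$ implies $y\in\Nb(x)$. This is clear if $x$ and $y$ are roots, or if
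$y=x[\delta]$. Otherwise $x=y[\delta]$ for a demand $\delta$ whose role $S$ satisfies
$\Inv(S)\sqs S'$. Then (T1) fails, so by tameness $\K$ has no nominal. Now (N1) and
(N2) give $y\in\Nb(x)$.
\end{proof}

\subsection*{Gluing}

\begin{lemma}\label{lem:glue}
Let $\lambda_0,\lambda_1,\dots$ be a finite or infinite sequence of diagrams on
finite sets $V_0,V_1,\dots$. Suppose that for each $n>0$ there is $m<n$ such that
$V_n\cap(V_0\cup\dots\cup V_{n-1})$ lies in $V_m$, and $\lambda_n$ agrees with
$\lambda_m$ on it. Then a single map into a single $M\in\MM$ realizes every
$\lambda_n$.
\end{lemma}

\begin{proof}
First identify the variables that some diagram declares equal. If two
equivalence relations agree on the intersection of their domains, then the
equivalence they generate restricts to each of them, and any of its classes
that meets both domains meets the intersection. By induction on $n$, the
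identification therefore adds no equality within any $V_n$, and preserves the
hypothesis. So we may assume that each $\lambda_n$ is a satisfiable complete
network that declares its variables distinct.

Suppose $\lambda_0\cup\dots\cup\lambda_{n-1}$ is satisfiable. Then it has at most
one constraint for each ordered pair. It contains $\lambda_m$, so on the variables
that it shares with $\lambda_n$ it is complete and equal to $\lambda_n$. By
patchwork, $\lambda_0\cup\dots\cup\lambda_n$ is satisfiable. By induction and
compactness, the whole union has a solution $\tau$ in some $M\in\MM$.

Under (S1), $\tau$ is injective on each $V_n$, since distinct variables of $V_n$
are related by a relation other than the identity. Under (S2), replace $M$ by
$\{(v\,r\,v')\mid(\tau v\,r\,\tau v')\in M\}$, which is complete and satisfiable, and
replace $\tau$ by the identity map.
\end{proof}

\subsection*{Constructing the Model}

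Let $\I$ be a model of $\K_\gamma$. Say that $d$ \emph{has type} $t$ if
$d\in D_t^\I$, and that $(d,e)$ \emph{has link} $\ell$ if $(d,e)\in T_\ell^\I$ or
$(e,d)\in T_{\ell^-}^\I$. By (A1) and (A2), each element has exactly one type and
each pair has at most one link. If $(d,e)$ has link $\ell$, then $(e,d)$ has link
$\ell^-$, the type of $d$ is $\tp(\ell)$, and $\Sigma_\ell$ is exactly the set of
simple roles of $\K$ that hold of $(d,e)$.

Choose the witnesses for all demands as provided by (A4), and unravel $\I$ into
$\J$. By (A4) and (A6), the image of every basic pair has a link. So whenever a
simple role relates $x$ to $y$ in $\J$, the pair $(\pi x,\pi y)$ has a link, which we
call $\ell(x,y)$.

Give each node $x$ a new $k$-tuple of variables $\bar v_x$. List $\gamma$, and then
one diagram for each node, in order of depth. For a root $x$, list the diagram of
the type of $\pi x$, written on $\bar v_x\cup G$. For a child $y$ of $x$, list the
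diagram of $\ell(x,y)$, written on $\bar v_x\cup\bar v_y\cup G$. The forest has
finitely many nodes at each depth, so this is a sequence.

The diagram listed for any node $x$ agrees on $\bar v_x\cup G$ with the type of
$\pi x$. The diagram for a root meets the earlier ones in $G$, and the diagram for
a child of $x$ meets them in $\bar v_x\cup G$. So Lemma~\ref{lem:glue} gives a map
$\alpha$ into some $M\in\MM$ that realizes them all.

\medskip\noindent
\emph{Claim. If a simple role relates $x$ to $y$, then the values
$\alpha(\bar v_x)$, $\alpha(\bar v_y)$, $\alpha(G)$ realize the diagram of
$\ell(x,y)$.}

\medskip
The claim is symmetric in $x$ and $y$, and holds for a parent and child by the
choice of $\alpha$. In the remaining cases $x=y$, or one of the nodes, say $y$, is a
root $a^\J$. Then $\ell(x,y)$ says $\bar w=\bar v$ by (A2), or $\bar w=\bar a$ by (A6).
The values satisfy the same equation: trivially in the first case, and in the
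second because $\alpha$ realizes the type of $a^\I$ at $y$. So it is enough to compare
the values with the link on $\bar v\cup G$, and there both agree with the type of
$\pi x$. This proves the claim.

Extend $\J$ by the network $M$ and by $i^\J=\alpha(i)$. Let the $g$-values of $x$ be
the entries of $\alpha(\bar v_x)$ at the positions marked $g$ in the type of $\pi x$.
We check that $\J$ is a model of $\K$.
\begin{itemize}
\item The abstract part holds by Lemma~\ref{lem:unravel}.
\item The inclusions $g\sq g'$ hold by the definition of types, and the axioms
with local concepts hold by (A3).
\item The constraint individuals are distinct and satisfy the assertions
$(i\,r\,i')$ because $\gamma$ is initial. The assertions $g(a,i)$ hold by (A6).
\item If a demand $\delta$ with edge concept $E$ applies to $\pi x$, then
$\ell(x,x[\delta])\models E$ by the choice of witnesses. By the claim, $x$
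satisfies $E$.
\item Let $B\sq\neg E$ be an axiom, where $E$ is an edge concept with role $S$.
Suppose $x$ satisfies $E$ through an $S$-successor $y$. Then
$(\pi x,\pi y)\in S^\I$, so $S\in\Sigma_{\ell(x,y)}$, and the claim gives
$\ell(x,y)\models E$. By (A5), $\pi x$ does not satisfy $B$, so neither does $x$.
\end{itemize}

\section{Completeness}

We show that if $\K$ has a model, then so does some $\K_\gamma$. The same
unravelling bounds the number of values that an element needs.

\begin{lemma}\label{lem:few}
If $\K$ is satisfiable, then it has a model in which each element has at most $k$
values, counted over all concrete roles.
\end{lemma}

\begin{proof}
In a model $\I$ of $\K$, choose witnesses that fulfil the demands. For an edge
concept, also choose the two values that fulfil it. Unravel $\I$ into $\J$, keeping
the network and the constraint individuals. Let the $g$-values of a node $x$ be
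those $g$-values of $\pi x$ that lie in one of two sets.
\begin{enumerate}
\item The values that $x$ itself needs. For each axiom that applies to $\pi x$,
take $n$ witnessing values for $\geq_cn\,g$, at most two for a local
$\exists_c$-concept, and the chosen value of $\pi x$ for an edge concept. If
$x=a^\J$, also take $i^\I$ for each assertion $g(a,i)$.
\item The values that other nodes need of $x$. Whenever $x=y[\delta]$ for a demand
$\delta$ with an edge concept, take the chosen value of the witness $\pi x$.
\end{enumerate}
The first set has at most $s^2$ members. If $\K$ has no nominal, then each $y$ in
item 2 lies in $\Nb(x)$, so the second set has at most $s(2s+2)\leq3s^2$ members.
If $\K$ has a nominal, then by (T2) each demand contributes at most $s$ distinct
values, so the second set has at most $s^2$ members. The total is at most $k$.

The abstract part holds by Lemma~\ref{lem:unravel}. Every axiom or assertion that
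asks for values holds because we kept them. The inclusions $g\sq g'$ and the
assertions $(i\,r\,i')$ are inherited from $\I$. A violation of $\leq_cn\,g$ or of a
negated $\exists_c$-concept at $x$ would map to a violation at $\pi x$.
\end{proof}

Take a model as in Lemma~\ref{lem:few}. List the values of each element as a
$k$-tuple, padded with arbitrary values. Mark an entry with $g$ exactly when it is
a $g$-value of that element. Assign to $\bar a$ the tuple of the element named $a$,
and to each constraint individual its own value. This assignment realizes an
initial diagram $\gamma$ on $G$.

Each element now determines a type. Each ordered pair of elements determines a
link, in which $\Sigma_\ell$ is the set of simple roles that hold of the pair.
Interpret $D_t$ as the set of elements with type $t$, and $T_\ell$ as the set of
pairs with link $\ell$. Then (A1) and (A2) hold by definition. Since each tuple
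lists all values of its element, (A3)--(A6) follow from the axioms and assertions
of $\K$ that they translate. So $\K_\gamma$ is satisfiable, and
Theorem~\ref{thm:dec} is proved. \qed

\renewcommand{\bibname}{References}
\end{document}
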